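# Jointly Private Smoothed Online Learning without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness with respect to a known base measure makes every VC class learnable online, and also learnable privately. Blanchard [Bla25] showed that an online learner does not need to know the base measure. The analogous statement fails for private learners that publish a hypothesis, already for thresholds. We prove that it holds for learners that give each prediction only to the user who asked for it. For every class of VC dimension $d$, we construct an $(\varepsilon,\delta)$-jointly differentially private algorithm with adaptive regret $\tilde O(d^4\varepsilon^{-3/2}\sqrt{T/\sigma})$ against any adaptive $\sigma$-smooth adversary with arbitrary labels. It uses no public data and knows neither the base measure nor $\sigma$. Privacy covers both instances and labels, and holds on arbitrary inputs. A lower bound of $\Omega(\sqrt{dT/(\sigma\varepsilon)})$ shows that the dependence on $T$ and $\sigma$ is optimal up to logarithms, and that a multiplicative price for privacy is necessary.

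## 1 Introduction

Consider a service that meets one user per round. User $t$ supplies an instance $x_t$, receives a prediction $\hat y_t\in\{0,1\}$, and then supplies feedback. The service should predict almost as well as the best function in a class $\mathcal F$. Its answers to other users should reveal almost nothing about user $t$.

Each requirement meets the same obstruction. Online learning on arbitrary sequences requires finite Littlestone dimension [Lit88]. So does differentially private PAC learning [ALMM19]. Both results exclude thresholds on $[0,1]$.

**Smoothed online learning.** A $\sigma$-smooth adversary draws each instance from a distribution with density at most $1/\sigma$ with respect to a base measure $\mu$ [RST11]. A learner that knows $\mu$ can replace a VC class by a finite cover. This removes the obstruction for online learning [BDGR22, HRS24] and for private learning [HRS20, BSR26]. Public unlabeled data can play the same role [ABM19].

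For online learning, knowledge of $\mu$ is unnecessary. After work on well-specified labels [BRS24], Blanchard [Bla25] obtained the near-optimal regret $\tilde O(\sqrt{dT/\sigma})$ for arbitrary labels. Voitovych, Block, Rakhlin and Shetty [VBRS26] then obtained $\tilde O(d\sqrt{T/\sigma})$ with an oracle-efficient algorithm. Both algorithms use past instances in place of $\mu$, and these instances are private data.

**Private prediction.** No such learner can privately publish its hypotheses. At $\sigma=1$, online-to-batch conversion would contradict [ALMM19]. The appropriate notion is *joint* differential privacy [KPRU14], in the adaptive form of [KMMNS23]. It protects each user against all other users acting together.

The closest results do not cover our problem:

- Kaplan et al. [KMMNS23] turn a learner making $M$ mistakes on realizable data into a private one making $\tilde O(M^2/\varepsilon^2)$ mistakes. Here $M\approx\sqrt{dT/\sigma}$, so this bound exceeds $T$.
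- Private everlasting prediction [NNSY23, Ste24] covers all VC classes and needs no feedback after training. It assumes a fixed distribution and a target in the class.
- Yan [Yan26] protects a fixed training sample against adversarial queries.
- Private online learners for unrestricted sequences [GL21, LWY25, San26] require finite Littlestone dimension.

This leaves the following question.

> *Can every VC class be learned online and privately, with arbitrary labels, when nothing about the base measure is available?*

**Contributions.** We answer yes, with the same dependence on $T$ and $\sigma$ as without privacy (Theorem 2). To our knowledge, no sublinear regret bound was known for general VC classes in this model. For any fixed $\sigma>0$, finite VC dimension therefore characterizes learnability even under joint privacy. We also prove that privacy multiplies the optimal regret by at least $\varepsilon^{-1/2}$, up to logarithms (Theorem 3).

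A polynomial gap in $d$ and $1/\varepsilon$ remains between our bounds. The algorithm knows the horizon and enumerates labelings, so it is not oracle-efficient.

## 2 Preliminaries

**Formal setup.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, with the usual measurability conventions. In each round $t\in[T]$:

1. The adversary chooses a distribution $\mu_t$ based on the history and draws $x_t\sim\mu_t$. It then chooses a loss $\ell_t:\{0,1\}\to[0,1]$.
2. The learner sees $x_t$ and predicts $\hat y_t\in\{0,1\}$.
3. The learner sees $\ell_t$.

The adversary is *$\sigma$-smooth* if there is a fixed probability measure $\mu$ with $\mu_t\le\mu/\sigma$ in every round. The expected adaptive regret is
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t))\Big].$$
We identify users with rounds and call $(x_t,\ell_t)$ the *record* of user $t$.

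**Definition (Adaptive joint privacy, or challenge privacy [KMMNS23]).** An attacker supplies arbitrary records, each chosen after seeing the earlier predictions. In one round $i$ of its choice, it supplies two records, numbered $0$ and $1$. The learner receives record $b$, and $\hat y_i$ is withheld from the attacker. The learner is *$(\varepsilon,\delta)$-private* if, for every attacker, every event $E$ in its view and every $b\in\{0,1\}$,
$$\mathbb P^b(E)\le e^\varepsilon\,\mathbb P^{1-b}(E)+\delta .$$

**Complexity notions and prior results.** For a set $B$ of rounds, let $\mathcal F|_B=\{(f(x_s))_{s\in B}:f\in\mathcal F\}$. Its elements are called *traces*. We write $h(s)$ for the value of a trace or a function at $x_s$, and $\rho_B(g,h)$ for the number of $s\in B$ with $g(s)\ne h(s)$. By the Sauer–Shelah lemma, $|\mathcal F|_B|\le N:=(T+1)^d$.

Smoothness is used only in Proposition 4. Its proof needs the following known consequence of the coupling lemma of [HRS24].

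**Lemma 1** (cover guarantee in [VBRS26]; see also [Bla25, Section 5.4]). *For every $\mu,\sigma,T$ there is $\mathcal G\subseteq\mathcal F$ with $\ln|\mathcal G|\le Cd\ln(2T/\sigma)$ and the following property. For every adversary that is $\sigma$-smooth with respect to $\mu$, with probability at least $1-1/T$, each $f\in\mathcal F$ has some $g\in\mathcal G$ with $\rho_{[T]}(f,g)\le Cd\ln(2T/\sigma)$.*

**Further notation.** Unindexed $C,c>0$ are universal constants that may change between occurrences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only such constants.

## 3 Main results

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $L=\ln(8T/\delta)$. The algorithm P-Cascade defined below is $(\varepsilon,\delta)$-private. For every $\sigma\in(0,1]$ and every $\sigma$-smooth adversary, it satisfies*
$$\mathrm{Reg}_T\le C\,\frac{d^4L^8}{\varepsilon^{3/2}}\sqrt{\frac T\sigma}.$$

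The following lower bound is proved in Appendix A.

**Theorem 3.** *For each $d\ge1$ there is a class of VC dimension $d$ with the following property. Let $\varepsilon\le1$, $\delta\le\varepsilon/10$, $\sigma\le1/2$ and $T\ge 8d/(\sigma\varepsilon)$. Every $(\varepsilon,\delta)$-private learner makes at least $c\sqrt{dT/(\sigma\varepsilon)}$ expected mistakes against some realizable $\sigma$-smooth adversary.*

The algorithm uses the parameters
$$r=8dL,\quad \beta=\frac{c_1}{r},\quad \alpha=\frac{c_2\varepsilon}{L},\quad K=\frac{C_3r^2L}{p},\quad U=\frac{C_4r^2L}{\varepsilon},\quad p=\frac{c_5\varepsilon^2}{rL^3U}.$$
The five universal constants are fixed in the order of their indices. Lowercase ones are sufficiently small and uppercase ones sufficiently large. Let $J\ge1$ be the least integer with $4^J\ge pT$, and put $p_j=p4^{-j}$. Note that $J\lesssim L$ and $K\ge U$.

### 3.1 Recursive construction of the cascade

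**State.** The learner stores the past records and a set $R$ of *retired* rounds. For each level $j\in\{0,\dots,J\}$, it partitions the past rounds into intervals called *level-$j$ epochs*. The last one, $I_j$, is *current* and may be empty. The others are *closed*. Each partition refines the next, and level $J$ has a single epoch. The *pool* $P_j$ consists of the unretired rounds before $I_j$.

**Types.** Each past round independently receives type $j\in\{0,\dots,J\}$ with probability $p_j$, and no type otherwise. Let $S_j$ be the set of rounds of type $j$, with $S_{J+1}=\emptyset$. Put
$$A_j=S_j\cap P_j,\qquad B_j=A_j\cup\big((S_j\cup S_{j+1})\cap I_j\big).$$

**Scores.** For epochs $I$ of the indicated level, define
$$
\begin{aligned}
G_{0,I}(h)&=-\beta\sum_{s\in S_0\cap I}\ell_s(h(s)),\\
M_{j,I}(h)&=\max_{g\in\mathcal F}\big\{G_{j,I}(g)-\beta\rho_{S_{j+1}\cap I}(g,h)\big\},\\
G_{j+1,I}(h)&=\tfrac12\sum_{I'}M_{j,I'}(h).
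\end{aligned}\tag{1}
$$
The last sum runs over the closed level-$j$ epochs $I'\subseteq I$.

**Kernels.** For $a\in\mathcal F|_{A_j}$ and $h\in\mathcal F|_{B_j}$, let
$$Z_j(a)=\sum_{h\in\mathcal F|_{B_j}}e^{-\rho_{A_j}(a,h)}\in[1,N],\qquad \nu_j(h\mid a)=\frac{e^{-\rho_{A_j}(a,h)}}{Z_j(a)} .$$
A *level-$j$ triple* is $\omega_j=(a,h,\tilde h)\in\mathcal F|_{A_j}\times\mathcal F|_{B_j}\times\mathcal F|_{B_j}$. Starting from $u_{-1}=0$, define
$$W_j(h,h_{j+1})=G_{j,I_j}(h)+\tfrac12u_{j-1}(h)-\beta\rho_{S_{j+1}\cap I_j}(h,h_{j+1}),\tag{2}$$
$$u_j(h_{j+1})=\ln\sum_{(a,h,\tilde h)}\frac{\nu_j(h\mid a)\,\nu_j(\tilde h\mid a)}{Z_j(a)}\,e^{W_j(h,h_{j+1})}.\tag{3}$$
Here $h_{J+1}$ is the empty trace. The function $W_j(\cdot,h_{j+1})$ depends only on the coordinates in $B_j\cap I_j$. It is $\beta$-Lipschitz in Hamming distance, because $M_{j-1,I'}$ and $u_{j-1}$ are $\beta$-Lipschitz and involve disjoint sets of coordinates.

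Normalizing the summands of (3) gives a kernel $Q_j(\omega_j\mid h_{j+1})$. The *cascade* $Q$ is the law of the *path* $\omega=(\omega_J,\dots,\omega_0)$ drawn from these kernels, top level first. We write $\omega_j=(a_j,h_j,\tilde h_j)$. The *potential* is $\Phi=2^Ju_J$. The users *involved* in a path form the set
$$D(\omega)=\bigcup_j\{s\in A_j:\ a_j(s),\,h_j(s),\,\tilde h_j(s)\text{ are not all equal}\}.$$

To *open* round $t$ at level $j$ means to add $t$ to $B_j$ without giving it a type, and then to recompute (2) and (3). Let $Q^{\rm pr}$ be the cascade with $t$ opened at level $0$. For $k<J$, let $Q^{(k)}$ be the cascade with $t$ opened at levels $k$ and $k+1$. Let $Q^{(J)}=Q$.

### 3.2 The algorithm

The learner keeps one counter called the *clock* and one counter per user. All counters start at zero. Let $\mathrm{sig}(x)=1/(1+e^{-\alpha x})$.

> **P-Cascade, round $t$.**
>
> 1. Draw fresh types for all past rounds.
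> 2. *Predict.* Draw a path from $Q^{\rm pr}$ and output $\hat y_t=h_0(t)$.
> 3. *Audit.* Choose $k\in\{0,\dots,J\}$ with probability $2^{-k-1}$, and skip this step with the remaining probability. Draw a new path $\omega\sim Q^{(k)}$. Raise an *alarm* if $k=J$ or $h_k(t)\ne h_{k+1}(t)$. On an alarm:
>    - Add one to the clock.
>    - Choose $l$ uniformly from $\{0,\dots,J+1\}$. Form $\omega'$ by keeping the levels $\ge l$ of $\omega$ and redrawing the others from the kernels of $Q^{(k)}$.
>    - Choose a uniform element of $D(\omega')\cup\{\bot\}$. If it is a user, *charge* that user by adding one to their counter.
> 4. *Update.* Append round $t$ to all current epochs. Retire each unretired user independently with probability $\mathrm{sig}(\text{counter}-U)$. Then *tick* with probability $\mathrm{sig}(\text{clock}-K)$. The $n$-th tick resets the clock and closes the current epoch at every level $j<J$ such that $2^j$ divides $n$.

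A counter *fires* when it causes a retirement or a tick. Call a run *regular* if no counter with threshold $H\in\{K,U\}$ fires at a value at most $H/2$, or fails to fire at a value at least $3H/2$. There are at most $2T^2$ coins, so
$$\mathbb P(\text{the run is not regular})\le2T^2e^{-\alpha U/2}\le e^{-3L}.\tag{4}$$
In a regular run, each user is charged at most $2U$ times. Each epoch of level $j<J$ contains at most $2^{j+1}K$ alarms.

## 4 Technical overview

**Recent users.** The dyadic recursion follows the R-Cover algorithm of [Bla25]. Level $j$ learns at a rate proportional to $2^{-j}$ and is penalized for disagreeing with level $j+1$. We measure epochs in alarms instead of rounds. Alarms estimate how sensitive the predictions are, so an epoch ends before its members have leaked much information. A closed epoch is summarized by $M_{j,I}$, which depends only on its own members.

**A stable substitute for the cover.** Adding one instance splits each trace into at most two. Counting traces on a subsample is therefore stable, an observation used in [BNS15]. However, new traces inflate the potential, and an adversary controlling the labels can move the weights to wherever this happens. The factor $1/Z_j(a)$ in (3) cancels the inflation whenever the pool represents the current epoch well. It resembles the weighting in Willerton's spread of a metric space [Wil15].

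**Old users.** One old instance can influence the cover for a long time, so influential users must be retired. Per-user accounting of this kind appears in [GLMRT10, KMS21, FZ21], and our noisy counters are a form of the sparse vector technique [DNRRV09].

The difficulty is that deciding whom to retire also leaks information. The audit is designed to account for its own leakage. A pool user's effect on both the prediction and the audit is bounded by the probability that the audit charges that user. The extra trace $\tilde h$ and the second path $\omega'$ detect influence that passes through normalizing constants.

**Learning despite retirement.** The retired users are exactly the informative ones. We therefore need a version of the exploration bound of [Bla25] that tolerates deletions chosen with hindsight.

**Proposition 4.** *Against a $\sigma$-smooth adversary, the following holds with probability at least $1-2/T$, simultaneously for all $n\ge Cd\ln(2T/\sigma)$ and all $R\subseteq[T]$. Let $E_1,\dots,E_m$ be disjoint intervals of $[T]$. Suppose that for each $e$ there are $f_e,g_e\in\mathcal F$ with*
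$$\rho_{\{s<\min E_e\}\setminus R}(f_e,g_e)\le n,\qquad \rho_{E_e}(f_e,g_e)\ge4n .$$
*Then $m\le2\sqrt{T/(\sigma n)}+|R|/n$.*

## 5 Stability of the cascade

In this section, the records and types are arbitrary and fixed. The lemmas also apply to opened cascades.

**Lemma 5 (Tilting).** *Add $\theta\phi(h_j,h_{j+1})$ to $W_j$, where $\theta\in[0,1]$ and $|\phi|\le\kappa$. The kernels below level $j$ do not change. For $m\ge j$,*
$$\partial_\theta u^\theta_m(h_{m+1})=2^{j-m}\,\mathbb E^\theta[\phi\mid h_{m+1}],\qquad |\ln(Q^\theta_m/Q_m)|\le2\kappa\,2^{j-m}.$$
*In particular, $\partial_\theta\Phi^\theta=2^j\,\mathbb E^\theta\phi$. The law of the lower levels given any $h_{m+1}$ changes by a factor within $e^{\pm4\kappa}$.*

*Proof.* Differentiate (3) and use induction on $m$. Each level contributes the factor $1/2$ from (2). It follows that both $W_m$ and $u_m$ change by at most $\kappa2^{j-m}$. The logarithm of the kernel ratio is the difference of these two changes. ∎

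Changing $u_j$ by $\phi(h_{j+1})$ affects the higher levels exactly as adding $\phi$ to $W_j$ does. Lemma 5 therefore also describes how such a change propagates.

**Lemma 6 (Adding a coordinate).** *Add one round to $B_j$, and possibly also to $A_j$, while changing $W_j$ by $O(1)$. Then $u_j$ changes by $O(1)$. Each triple has between one and eight extensions, each with kernel probability within a constant factor of the original.*

*After a bounded number of such steps, each path has between one and $O(1)$ extensions, each with probability within a constant factor of the original. The same holds for conditional laws given the upper levels.*

*Proof.* Every trace has one or two extensions, and distances increase by at most one. Hence $Z_j$ is multiplied by a factor in $[e^{-1},2]$, and each summand of (3) changes by a bounded factor. This proves the first part. By Lemma 5, the resulting log-ratios at higher levels have a bounded sum. Multiplying the kernels gives the second part. ∎

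Fix the current instance $x_t$. For $k<J$, call a path of $Q$ *$k$-split* if $h_k$ and $h_{k+1}$ admit extensions to $t$ with different values. Every path is $J$-split. Put
$$\mathrm{sp}(\omega)=\sum_{k=0}^J2^{-k}\,\mathbf 1[\omega\text{ is }k\text{-split}].$$
Functions of unopened paths are applied to opened paths by erasing coordinate $t$. Lemma 6 gives
$$Q^{(k)}(\text{the path extends }\omega\text{ and raises an alarm})\asymp Q(\omega)\,\mathbf 1[\omega\text{ is }k\text{-split}].\tag{5}$$
Given the types, the probability of an alarm is thus $\asymp\mathbb E_Q\,\mathrm{sp}$.

Let $z(h)$ be the smallest value at $t$ of an extension of $h$. On paths opened at level $0$, define $F_m=\mathbf 1[h_0(t)\ne z(h_{m+1})]$ for $m<J$, and $F_J=1$. If a path is not $k$-split for any $k\le m$, then $h_0,\dots,h_{m+1}$ all force the same value at $t$, so $F_m=0$. Hence
$$\sum_m2^{-m}F_m\le2\,\mathrm{sp}.\tag{6}$$

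**Lemma 7 (Change of prediction).** *Let $\Pi,\Pi'$ be laws on the same set of paths opened at level $0$. Suppose their conditional laws at level $m$, given the higher levels, have absolute log-ratio $\kappa_m$, with $\sum_m\sup\kappa_m\lesssim1$. Then*
$$|\Pi(h_0(t)=1)-\Pi'(h_0(t)=1)|\lesssim\sum_m\mathbb E_\Pi[\kappa_mF_m].$$

*Proof.* Replace the conditional laws one level at a time. Every intermediate law is within a constant factor of $\Pi$. The replacement at level $m$ changes the mean of $h_0(t)$ by $\mathbb E[(\Pi'_m/\Pi_m-1)\,h_0(t)]$ under an intermediate law. The first factor is $O(\kappa_m)$ and has mean zero given the higher levels. For $m<J$ we may therefore subtract $z(h_{m+1})$ from $h_0(t)$, which gives the claim. ∎

**Lemma 8 (Few users are involved).** *Call $h$ far from $a$ if $\rho_{A_j}(a,h)>r$. This has probability at most $e^{-5L}$ under each $\nu_j(\cdot\mid a)$ and under each $Q_j(\cdot\mid h_{j+1})$. Hence $|D(\omega)|\le2r(J+1)$, except with probability at most $2(J+1)e^{-5L}$.*

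*Proof.* Under $\nu_j$, the probability is at most $Ne^{-r}$, because $Z_j\ge1$. Under $Q_j$, the law of $a$ given $h$ is proportional to $e^{-\rho_{A_j}(a,h)}Z_j(a)^{-2}$. The choice $a=h|_{A_j}$ has weight at least $N^{-2}$. The far choices have total weight at most $Ne^{-r}$. Finally, $N^3e^{-r}\le e^{-5L}$. ∎

## 6 Regret analysis

We may assume $pT\ge1$ and $\sigma\ge1/T$, since otherwise the claimed bound exceeds $T$. Then $2^J\asymp\sqrt{pT}$.

Let $\Psi$ be the expectation of $\Phi$ over the types. It is a function of the learner's state and starts at zero. Given the state and the record of round $t$, let $\bar\ell_t$ be the expected loss and $\eta_t$ the probability of an alarm.

### 6.1 The cost of one round

Put $n_j=8r/p_j$. Call level $j<J$ *novel* if some $f,g\in\mathcal F$ satisfy $\rho_{P_j}(f,g)\le n_j$ and $\rho_{I_j}(f,g)\ge4n_j$. Call a trace *ambiguous* if it has two extensions to $t$.

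**Lemma 9.** *Opening $t$ at level $j$ increases $u_j(h_{j+1})$ by at most $Q_j(h\text{ is ambiguous}\mid h_{j+1})$. If $j<J$ is not novel, then with probability at least $1-2e^{-5L}$ over the types, the increase is at most $e^{-5L}$ for every $h_{j+1}$.*

*Proof.* Let $v(a)$ be the probability under $\nu_j(\cdot\mid a)$ that a trace is ambiguous. Opening multiplies $Z_j(a)$ by $1+v(a)$. Summing over $\tilde h$ in (3) gives
$$e^{\Delta u_j}=\mathbb E_{Q_j}\left[\frac{1+\mathbf 1[h\text{ is ambiguous}]}{(1+v(a))^2}\right].\tag{7}$$
This proves the first claim.

Suppose $j$ is not novel, and fix $f,g\in\mathcal F$.

- If $\rho_{P_j}(f,g)>n_j$, then $\rho_{A_j}(f,g)$ is binomial with mean above $8r$. It exceeds $2r$ except with probability $e^{-r}$.
- Otherwise $\rho_{I_j}(f,g)<4n_j$, so $\rho_{B_j\cap I_j}(f,g)$ is binomial with mean at most $40r$. It is at most $80r$ except with probability $e^{-r}$.

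Take a union bound over at most $N^2$ pairs of traces. With the stated probability, $\rho_{A_j}(f,g)\le2r$ implies $\rho_{B_j\cap I_j}(f,g)\le80r$.

Choose $c_1\le1/160$. Then, for every $a$, the function $W_j(\cdot,h_{j+1})$ varies by at most $1/2$ over the traces not far from $a$. These traces have $\nu_j$-mass at least $0.9$. Hence
$$Q_j(h\text{ is ambiguous and not far}\mid a,h_{j+1})\le e^{1/2}v(a)/0.9\le2v(a).$$
Since $1+2v\le(1+v)^2$, equation (7) and Lemma 8 give $e^{\Delta u_j}\le1+e^{-5L}$. ∎

**Lemma 10.** *Let $b_t$ be the number of novel levels before round $t$. Appending round $t$ changes $\Psi$ by at most*
$$-p\beta\bar\ell_t-c\,p\beta\eta_t+Cp\,\eta_tb_t+Cp2^{-J}.$$

*Proof.* If round $t$ has no type, nothing changes. Otherwise we append it in stages.

- For type $0$, open $t$ at level $0$. Then add $-\beta\ell_t(h_0(t))$ to $W_0$.
- For type $j\ge1$, open $t$ at level $j$ and then at level $j-1$. Then add $-\beta\mathbf 1[h_{j-1}(t)\ne h_j(t)]$ to $W_{j-1}$.

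*Openings.* Level $j$ is opened with probability at most $2p_j$. An ambiguous $h_j$ makes the path $j$-split. By Lemmas 5, 6 and 9, the opening increases $\Phi$ by at most $C2^jQ(j\text{-split})\le C4^j\,\mathbb E_Q\,\mathrm{sp}$. By (5), each novel level therefore contributes at most $Cp\eta_t$. Level $J$ contributes at most $Cp_J2^J=Cp2^{-J}$. By the second part of Lemma 9, the remaining levels together contribute at most $C\sum_jp_j2^je^{-5L}\lesssim p2^{-J}$.

*Penalties.* After the two openings, the cascade is $Q^{(j-1)}$. By Lemma 5, the penalty decreases $\Phi$ by at least $c\beta2^jQ^{(j-1)}(\text{alarm})$. Multiply by $p_j$, average over the other types and sum over $j\ge1$. The total decrease is at least $cp\beta(\eta_t-2^{-J})$.

*Loss.* After the opening, the cascade is $Q^{\rm pr}$. By Lemma 5, the change is $-\beta\int_0^1\mathbb E^\theta\ell_t(h_0(t))\,d\theta$. Apply Lemma 7 with $\kappa_m\le2\beta2^{-m}$, and then (6). The integrand differs from its value at $\theta=0$ by at most $C\beta\,\mathbb E_Q\,\mathrm{sp}$. The contribution is thus at most $-p\beta\bar\ell_t+Cp\beta^2\eta_t$. For small $c_1$, the penalties absorb the last term. ∎

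### 6.2 Retirements and ticks

Retiring a user of type $j$ changes $\Phi$ by $O(2^j)$, by Lemmas 5 and 6. Each retirement therefore increases $\Psi$ by at most $Cp$.

Suppose a tick closes levels $0,\dots,j$. Just before it,
$$u_j\ge M_{j,I_j}-4\ln N,\tag{8}$$
where $M_{j,I_j}$ is computed with all its sub-epochs closed. Indeed, sum over $\tilde h$ in (3) and keep only the terms with $a=h|_{A_j}$. This gives $u_j\ge\max_hW_j-2\ln N$, and (8) follows by induction on $j$.

Just after the tick, the current epochs at these levels are empty. Then $u_m\le\ln N+u_{m-1}/2$ for $m\le j$, so $u_j\le2\ln N$. Thus $W_{j+1}$ increases by at most $3\ln N$, and $\Phi$ by at most $6\cdot2^j\ln N$. Among the first $n$ ticks, at most $n2^{-j}$ close level $j$. Together these ticks increase $\Psi$ by at most $CrJn$.

### 6.3 Final regret bound

The argument for (8) also applies at the end of the run with $j=J$. Choose $g=f$ in every maximum of (1) and average over the types. For every $f\in\mathcal F$, this gives
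$$\Psi_{\rm end}\ge-p\beta\sum_t\ell_t(f(x_t))-2^{J+2}\ln N .$$

Let $Y_t$ indicate an alarm in round $t$, and let $Y=\sum_tY_t$. Let $n$ be the number of ticks and $R$ the final retired set. Since $b_t$ is determined before the audit, summing all changes of $\Psi$ gives
$$p\beta\,\mathrm{Reg}_T\le Cr\sqrt{pT}+\mathbb E\Big[-cp\beta Y+Cp\sum_tb_tY_t+Cp|R|+CrJn\Big].\tag{9}$$

With probability at least $1-3/T$, the run is regular and the conclusion of Proposition 4 holds. The complementary event contributes at most $CrJ$ to (9).

On the good event, $n\le2Y/K$ and $|R|\le2Y/U$. Apply Proposition 4 to the level-$j$ epochs that are novel at some time. Each contains at most $2^{j+1}K$ alarms, so
$$\sum_tb_tY_t\le\sum_{j<J}2^{j+1}K\left(2\sqrt{\frac T{\sigma n_j}}+\frac{|R|}{n_j}\right)\lesssim KJ\sqrt{\frac{pT}{r\sigma}}+\frac{pK}{r}|R| .$$
The total coefficient of $Y$ in (9) is therefore at most
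$$-cp\beta+\frac{CrJ}{K}+\frac{Cp\,(1+pK/r)}{U}.$$
This is nonpositive once $C_3$ and then $C_4$ are large enough. Dividing the remaining terms by $p\beta$ yields
$$\mathrm{Reg}_T\lesssim r^{5/2}L^2\sqrt{\frac{T}{p\sigma}}\lesssim\frac{d^4L^8}{\varepsilon^{3/2}}\sqrt{\frac T\sigma}.$$
This is the regret bound of Theorem 2.

### 6.4 Proof of Proposition 4

Let $\mathcal G$ be as in Lemma 1. Fix intervals $E_1<\dots<E_m$ of maximum length $\tau$. For each interval, fix a pair of functions in $\mathcal G$, and let $V_e\subseteq\mathcal X$ be the set on which they disagree.

The sets $V'_e=V_e\setminus\bigcup_{e'>e}V_{e'}$ are disjoint. (A similar device appears in [BSR26].) Let
$$X=\sum_e\sum_{t\in E_e}\mathbf 1[x_t\in V_e'].$$
Successive conditioning and smoothness give
$$\mathbb Ee^X\le\exp\Big(2\sum_e|E_e|\,\mu(V'_e)/\sigma\Big)\le e^{2\tau/\sigma}.$$
There are at most $(T^2|\mathcal G|^2)^m$ choices with $m$ intervals. By Markov's inequality and a union bound, with probability at least $1-1/T$, all choices for all $m$ satisfy
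$$X\le2\tau/\sigma+m\ln(4T^3|\mathcal G|^2).\tag{10}$$

Assume (10) and the event of Lemma 1, and consider intervals as in the proposition. Discard those longer than $\tau_0=\sqrt{n\sigma T}$. There are at most $T/\tau_0$ of them. Let $m'$ intervals remain.

The lower bound on $n$ ensures that $\ln(4T^3|\mathcal G|^2)\le n/2$. It also lets us replace each $f_e,g_e$ by a member of $\mathcal G$ within distance $n/8$. Each resulting $V_e$ contains the instances of at least $15n/4$ rounds of $E_e$. It contains the instances of at most $5n/4$ earlier rounds outside $R$.

A round $t\in E_e$ with $x_t\in V_e$ is counted in $X$ unless a later $V_{e'}$ contains $x_t$. At most $|R|+5nm'/4$ rounds are lost in this way. Hence $X\ge5nm'/2-|R|$. Together with (10), this gives $2nm'\le2\tau_0/\sigma+|R|$. Adding back the discarded intervals proves the claim. ∎

## 7 Privacy analysis

No smoothness is assumed in this section.

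### 7.1 The influence of one user on one round

Fix a user $i$, a round $t>i$, the state and $x_t$. The *output* of round $t$ consists of the prediction, the alarm indicator and the charged user, except that a charge to $i$ is reported as $\bot$.

Let $q$ be the law of the output, and let $q^\circ$ be its law given that $i$ has no type. Let $\eta_t$ be the probability of an alarm and $\gamma_t$ the probability that $i$ is charged. Let $k_t$ be the lowest level whose current epoch contains $i$.

**Lemma 11.** *We have $|q/q^\circ-1|\lesssim p$ pointwise, and*
$$\chi^2(q\,\|\,q^\circ)\lesssim p^2\min\{2^{-k_t}\eta_t,\ 4^{-k_t}\}+prL^2(\gamma_t+1/T).$$

*Proof.* Let $q^j$ be the output law given that $i$ has type $j$. Let $\tilde q^j$ be the law when $i$ has type $j$ but is left out of the pool. Then
$$q-q^\circ=\sum_jp_j(\tilde q^j-q^\circ)+\sum_jp_j(q^j-\tilde q^j).\tag{11}$$
We use the norm $\|v\|^2=\sum_ov(o)^2/q^\circ(o)$, which satisfies $\|v\|^2\le\|v/q^\circ\|_\infty\|v\|_1$. In both steps below, we first fix the other users' types and then average over them.

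**Step 1: user $i$ as a member of its epochs.** We compare $\tilde q^j$ with $q^\circ$.

If $k_t>j$, the only direct change is to $G_{k_t,I_{k_t}}$. By (1), it is at most $\beta2^{j-k_t}$. If $k_t\le j$, coordinate $i$ is added at level $j$, and also at level $j-1$ when $k_t<j$. At these levels $W$ changes by $O(1)$.

In either case, erase coordinate $i$ from the paths. By Lemmas 5 and 6, the conditional laws at level $m$ have log-ratio
$$\kappa_m\lesssim2^{j-m}\,\mathbf 1[m\ge\max(k_t,j-1)].$$
The output is generated from the erased paths by the same rule in both cascades. Hence $|\tilde q^j/q^\circ-1|\lesssim\min(1,2^{j-k_t})$.

By Lemma 7, (5) and (6), the law of the prediction changes by $O(2^j\eta_t)$ in total variation. The law of the audit changes by $O(\eta_t)$, since its ratios are bounded and there is only one outcome without an alarm. Therefore
$$\|\tilde q^j-q^\circ\|^2\lesssim4^j\min\{2^{-k_t}\eta_t,\ 4^{-k_t}\}.\tag{12}$$

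**Step 2: user $i$ as a member of the pool.** We compare $q^j$ with $\tilde q^j$. They are equal unless $i\in P_j$, so assume $i\in A_j$.

Consider any of the cascades used in round $t$. For $0\le l\le J+1$, define
$$\iota_l(\omega)=\mathbb P\big(i\in D\mid\omega_J,\dots,\omega_l\big).$$
In particular, $\iota_l=\mathbf 1[i\in D]$ for $l\le j$. By Lemma 6, opening $t$ changes these functions only by constant factors. Using the unopened cascade with $i\in A_j$, put
$$\Gamma=\mathbb E_Q\Big[\mathrm{sp}\cdot\sum_{l=0}^{J+1}\iota_l\Big].$$
We bound the influence of $i$ from above, and its probability of being charged from below, in terms of $\Gamma$.

*Kernels.* A superscript minus denotes the cascade with $i$ removed from $A_j$ and $B_j$. Call one of its level-$j$ triples *exposed* if it has an extension with $i\in D$. Define
$$\xi(a,h,\tilde h)=\mathbf 1[\text{exposed}]+Q^-_j(\text{exposed}\mid a,h).$$

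If a triple is not exposed, its three traces have the same unique value $y$ at $i$. Restoring $i$ then changes its summand in (3) only through $Z_j$. The ratio of the new $Z_j$ to the old one is
$$\mathbb E_{g\sim\nu_j^-(\cdot\mid a)}\sum_{y'}e^{-\mathbf 1[y'\ne y]},$$
where $y'$ runs over the values at $i$ of the extensions of $g$. The inner sum lies in $[e^{-1},2]$, and it equals one unless $(a,h,g)$ is exposed.

For exposed triples, Lemma 6 bounds the change by a constant factor. In both cases, the total weight of the extensions of a triple is $e^{O(\xi)}$ times its old weight.

Write $h^-$ for $h_j$ with coordinate $i$ erased. Under $Q_j^-$, the mean of $\xi$ given $(h^-,h_{j+1})$ is twice the conditional probability of exposure. By Lemma 6, each extension receives a constant share of a triple's probability. Thus, in the cascade containing $i$,
$$\mathbb E[\xi\mid h^-,h_{j+1}]\lesssim\mathbb P(i\in D\mid h^-,h_{j+1}).\tag{13}$$
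It follows that $|u_j-u_j^-|\lesssim\iota_{j+1}$. Lemma 5 and the tower property then give $|u_m-u_m^-|\lesssim2^{j-m}\iota_{m+1}$ for all $m\ge j$.

Coordinate $i$ enters no other level, so erasing it leaves a Markov chain. The kernels of this chain agree with those of $Q^-$ below level $j$. For $m\ge j$, their log-ratio satisfies
$$\kappa_m\lesssim2^{j-m}\min(1,\Lambda),\qquad\text{where }\Lambda=\xi+\sum_{l>j}\iota_l.\tag{14}$$

*Prediction.* By Lemma 7 and (14), the law of the prediction changes by at most
$$C2^j\,\mathbb E\Big[\Lambda\sum_{m\ge j}2^{-m}F_m\Big].$$
Given $(h^-,h_{j+1})$, the indicators $F_m$ with $m\ge j$ are independent of the rest of $\omega_j$. So (13) lets us replace $\xi$ by $C\iota_j$. By (6), the change is $O(2^j\Gamma)$.

*Audit.* Fix $k$ and $l$. By (14), the joint laws of the erased pair $(\omega,\omega')$ have a ratio that is bounded above and below, and is within $O(\Lambda(\omega)+\Lambda(\omega'))$ of one. Given this pair, the reported charge has the same law in both cascades unless $i\in D(\omega')$. In that case its probabilities change by a factor of at most two.

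Averaging over $k$ and $l$, the audit changes in total variation by at most
$$C\,\mathbb E\big[\mathbf 1[\text{alarm}]\,\big(\Lambda(\omega)+\Lambda(\omega')+\mathbf 1[i\in D(\omega')]\big)\big].$$
Condition on $\omega$ and $l$. The terms of $\Lambda(\omega')$ from the kept levels equal those of $\Lambda(\omega)$. Each term from a redrawn level has mean $O(\iota_l(\omega))$, by the tower property and (13). The last indicator has mean $\iota_l(\omega)$.

The conditional mean of the bracketed sum is therefore $O(\Lambda(\omega)+(J+2)\iota_l(\omega))$. Now average over the uniform $l$, replace $\xi$ using (13), and apply (5). The resulting bound is $O(\Gamma)$.

*Charges.* By (5), the probability of an alarm with $i\in D(\omega')$ is $\asymp\Gamma/(J+2)$. The path $\omega'$ has the same marginal law as $\omega$, so Lemma 8 bounds $|D(\omega')|$. Hence
$$\Gamma\lesssim rL^2\big(\mathbb P(i\text{ is charged}\mid\text{types})+1/T\big).$$
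Let $\Gamma_j$ be the mean of $\Gamma$ over the other users' types. Then $p_j\Gamma_j\lesssim rL^2(\gamma_t+1/T)$. Since $q^j\asymp\tilde q^j\asymp q^\circ$ pointwise, we conclude that
$$\|q^j-\tilde q^j\|^2\lesssim2^j\Gamma_j\lesssim2^jp_j^{-1}rL^2(\gamma_t+1/T).\tag{15}$$

**Conclusion.** The pointwise bound follows from (11) and the bounded ratios. For the $\chi^2$ bound, insert (12) and (15) into (11) and use the triangle inequality. The sums over $j$ satisfy $\sum_jp_j2^j\lesssim p$ and $\sum_j\sqrt{p_j2^j}\lesssim\sqrt p$. ∎

### 7.2 Composition

Fix a deterministic attacker, which is sufficient, and a bit $b$. Let $i$ be the challenge round.

**An ideal experiment.** In the experiment $\mathbb P^\circ$, round $i$ performs no audit and never receives a type. The attacker's view then does not depend on $b$. We show that the views under $\mathbb P^b$ and $\mathbb P^\circ$ are $(\varepsilon/2,\delta/3)$-indistinguishable in both directions. This proves privacy, because $(1+e^{1/2})\delta/3\le\delta$.

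Call the following variables *hidden*: the prediction and audit of round $i$, the charges to $i$, and the retirement coins of $i$. The outputs of the other rounds, the ticks and the other retirements are *visible*. The visible variables determine the attacker's view.

Extend $\mathbb P^\circ$ by drawing each hidden variable from its conditional law under $\mathbb P^b$, given everything generated so far. Whether $i$ was charged in a round is drawn just after that round's output. This extension leaves the visible law unchanged. The likelihood ratio of the two experiments is now a product over visible steps.

**The steps that contribute.** There are two kinds.

1. The outputs of rounds $t>i$, which are covered by Lemma 11.
2. The coins of at most two counters. The audit of round $i$ may add one to the clock and one to a single user's counter. Each discrepancy ends when that counter fires. Until then, its coin has likelihood ratio within $e^{\pm\alpha}$. The $\chi^2$-divergence of the coin is $O(\alpha^2)$ times its firing probability.

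**The sum of the divergences.** We use a standard fact. Suppose adapted indicators $X_n$ have conditional means at least $y_n/2$, where $y_n\ge0$ is predictable. Then $\exp\sum_n(y_n/4-X_n)$ is a supermartingale. Except with probability $e^{-3L}$,
$$\sum_n y_n\le4\sum_nX_n+12L.\tag{16}$$
In either experiment, alarms, charges and firings have at least half the conditional probability that they have under $\mathbb P^b$. Also, (4) holds in either experiment for the counter values that drive the coins.

Apply (16) as follows, on a regular run.

- For $k<J$, the rounds with $k_t=k$ lie in one level-$k$ epoch. Over these rounds, $\sum\eta_t\lesssim2^kK$.
- User $i$ is charged at most $2U$ times, so $\sum_t\gamma_t\lesssim U$.
- Each affected counter fires at most once during its discrepancy. Its firing probabilities over that period sum to $O(L)$.

For rounds with $k_t=J$, use $Tp^24^{-J}\le p$. In either experiment, except with probability $(J+4)e^{-3L}$, the conditional $\chi^2$-divergences therefore sum to at most
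$$V=C\big(p^2JK+p+prL^2U+\alpha^2L\big)\le C(c_5+c_2^2)\,\frac{\varepsilon^2}{L}.$$

**The privacy loss.** Let $\lambda=8L/\varepsilon$, and write the likelihood ratio of a visible step as $1+w$. Under $\mathbb P^\circ$, the variable $w$ has conditional mean zero and conditional second moment $\chi^2$. Moreover $|w|\lesssim p+\alpha$, so $(\lambda+1)|w|\le1$ for small $c_2$ and $c_5$. Taylor expansion gives, conditionally on the past,
$$\mathbb E^b(1+w)^\lambda=\mathbb E^\circ(1+w)^{\lambda+1}\le e^{C\lambda^2\chi^2},\qquad\mathbb E^\circ(1+w)^{-\lambda}\le e^{C\lambda^2\chi^2}.$$

Let $\mathcal L$ be the total log-likelihood ratio. For small $c_2$ and $c_5$, we have $C\lambda^2V\le L$. Apply Markov's inequality to the two resulting supermartingales. Both $\mathbb P^b(\mathcal L>\varepsilon/2)$ and $\mathbb P^\circ(\mathcal L<-\varepsilon/2)$ are at most
$$e^{-\lambda\varepsilon/2+C\lambda^2V}+(J+4)e^{-3L}\le(J+5)e^{-3L}\le\delta/3 .$$
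This gives the required indistinguishability and completes the proof of Theorem 2. ∎

## Appendix A: Proof of the regret lower bound

We combine the binary search construction of [Bla25] with group privacy. The class consists of $d$ independent thresholds on $[d]\times[0,1]$. We add a dummy point $\bar x$ that every function labels $0$. Set
$$k=\lfloor1/\varepsilon\rfloor,\qquad m=\Big\lfloor\sqrt{T/(8\sigma dk)}\Big\rfloor .$$
The assumption on $T$ gives $1/(2\sigma)\le m\le T$.

**The adversary.** In each copy of $[0,1]$, independent uniform bits $b_1,\dots,b_m$ define a binary search. Its $e$-th point depends only on $b_1,\dots,b_{e-1}$ and has label $b_e$. Some threshold realizes all these labels.

Use $m$ phases of length $\lfloor T/m\rfloor$, and play $\bar x$ in any remaining rounds. In phase $e$, the $e$-th point of each copy has probability $1/(2\sigma md)$. The remaining mass is on $\bar x$.

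For fixed bits, let $\mu$ put mass $1/2$ on $\bar x$ and spread the rest evenly over the $md$ search points. Since $\sigma\le1/2$, the adversary is $\sigma$-smooth with respect to $\mu$.

**Counting mistakes.** The number of appearances of each search point is binomial with mean at least $T/(4\sigma m^2d)\ge2k$. So the point appears at least $k$ times with probability at least $1/2$.

Fix a search point. Condition on which copy, or the dummy point, is drawn in each round, and on all bits except this point's label. At any of its first $k$ appearances, the two possible histories differ in fewer than $k$ records.

Let $\pi_y$ be the probability of predicting $1$ at that appearance when the label is $y$. Changing the differing records one at a time, privacy gives
$$\pi_1\le e^{k\varepsilon}\pi_0+ke^{k\varepsilon}\delta\le e\,\pi_0+0.3 .$$
The probability of a mistake is therefore $(\pi_0+1-\pi_1)/2\ge0.7/(2e)\ge1/8$.

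The expected number of mistakes is at least $mdk/16\gtrsim\sqrt{dT/(\sigma\varepsilon)}$. Some fixed choice of the bits attains this average, which proves Theorem 3. ∎
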